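# Multi-pin nets: An almost-polynomial barrier for predicting routed wirelength and congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

Placing and routing a large circuit can take days, which has motivated learning models that estimate wirelength and congestion directly from the netlist. When every net has two pins, the optimal wirelength can be estimated efficiently within a logarithmic factor. Real netlists, however, are hypergraphs with some very large nets, and each net is routed as a tree. We show that this changes the problem completely. Unless NP has quasi-polynomial-time algorithms, no polynomial-time method estimates the optimal routed wirelength, congestion or layout area of an $n$-cell netlist within a factor $2^{\log^{1-\varepsilon}n}$, for any $\varepsilon>0$. Under the Exponential Time Hypothesis the factor rises to $n^{c/(\log\log n)^2}$. The result holds for acyclic circuits of unit-size gates with at most two inputs, with no net weights and no pre-placed cells. The proof turns a short layout into two nested partitions that satisfy three entropy inequalities, and amplifies a small gap in these inequalities by taking powers.

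## 1 Introduction

The place-and-route stage of chip design takes a netlist, assigns each cell a position, and joins the pins of each net by a tree of wires. Its outcome is judged by the total wirelength, the congestion of the routing channels, and the area. The stage is slow, so designers would like to know these quantities beforehand. Luo et al. (2024) model a netlist as a directed hypergraph and propose a neural network, DE-HNN, for this purpose. They argue that replacing nets by graph edges loses information, and the largest net in their benchmarks has more than 250,000 pins. They also prove that a DE-HNN layer can approximate every continuous local update with the appropriate symmetries.

This leaves a more basic question open: how accurately can *any* efficient model tell from a netlist how well it can be laid out? For graphs, classical approximation algorithms give a reassuring answer, since the optimum can be estimated within polylogarithmic factors. These algorithms extend to the half-perimeter wirelength (HPWL), the usual proxy for the length of a net. They do not control the length of the tree that is actually routed, which can exceed the HPWL of a $k$-pin net by a factor of order $\sqrt k$.

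**Our work.** We show that no polylogarithmic guarantee is possible for netlists, under standard complexity assumptions. Our contributions are as follows:

- We construct netlists for which it is hard to distinguish two extreme cases (Theorem 1). In the first, the netlist fits on a completely filled die with constant congestion. In the second, every layout on every die needs an almost polynomial amount of wire *per cell*. In both cases the optimal HPWL is $O(1)$ per cell.
- We deduce almost-polynomial lower bounds for predicting wirelength, congestion and area (Corollary 1). They apply to every efficiently evaluable model, whatever its architecture and features.
- We deduce that no efficient conversion of netlists to weighted graphs preserves the optimal wirelength, even roughly (Corollary 2).

These are worst-case statements about optimal layouts. They do not prevent a model from imitating a particular tool on a particular family of designs.

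**Related work on the approximability of layout.** Polylogarithmic approximations for the layout area of bounded-degree graphs follow from Bhatt and Leighton (1984) and Leighton and Rao (1999). For wirelength with two-pin nets, the work of Hansen (1989) and Even et al. (2000) led to the $O(\log n)$ ratio of Rotter and Vygen (2013). On the negative side, the one-dimensional problem has no approximation scheme under a subexponential-time assumption (Ambühl et al., 2011). It has no constant-factor approximation under the Small-Set Expansion Hypothesis (Raghavendra et al., 2012). Gupta and Sidiropoulos (2014) prove polynomial hardness when some cells have prescribed positions, and their reduction depends on those fixed cells. To our knowledge, no hardness beyond constant factors was known for our three objectives when all cells are movable unit squares.

The closest result for hypergraphs is the almost-polynomial hardness of balanced partitioning due to Papp et al. (2023), which builds on the Densest $k$-Subgraph bound of Manurangsi (2017). It assumes the Exponential Time Hypothesis (ETH) and uses a strict balance constraint, whereas a layout can stretch to make room. At a single length scale, routed wirelength resembles Minimum $k$-Union (Chlamtáč et al., 2017). We avoid any hardness assumption on that problem by using *two* scales at once.

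We borrow several standard ideas. They are gap amplification by products (Berman and Schnitger, 1992), the reduction of entropy inequalities to one coordinate (Ahlswede and Gács, 1976; Csiszár and Körner, 2011), and the "number on the forehead" pattern of information (Chandra et al., 1983).

## 2 Modeling the layout of a netlist

**Circuit netlists.** Following Luo et al. (2024), a netlist $\mathcal H$ consists of $n$ **cells** and a collection of **nets** $\sigma=(\mathsf v_\sigma,\mathsf S_\sigma)$. Each net has a driver cell and a nonempty set of sink cells, and these cells are its *pins*. We call $\mathcal H$ *gate-level* if every cell drives at most one net, every cell is a sink of at most two nets, and the driver-to-sink relation is acyclic.

**Layouts.** A *placement* is an injective map from the cells to the grid $\mathbb Z^2$. A *layout* adds, for each net, a connected subgraph of the grid containing its pins. The *wirelength* is the sum of the numbers of edges of these subgraphs. The *congestion* is the largest number of nets using one edge. The HPWL of a net is the width plus the height of the bounding box of its pins.

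We study three quantities:

- $\mathrm{WL}(\mathcal H)$, the minimum wirelength of a layout;
- $\mathrm{Cong}(\mathcal H)$, the minimum congestion on a square die of side $\lceil\sqrt{n/u}\,\rceil$, for a fixed utilization $u\in(0,1]$;
- $\mathrm{Area}(\mathcal H)$, the minimum number of grid points in a rectangle that admits a layout of congestion at most $c_0$, for a fixed capacity $c_0\ge 32$.

Logarithms are to base 2, and distances in the plane are $\ell_1$ distances.

## 3 A family of hard netlists

Our main result is the following. Its proof can be found in the Supplement.

**Theorem 1 (Simplified).** *For every $\varepsilon>0$ there is a quasi-polynomial-time reduction from 3SAT to gate-level netlists with the following properties. A satisfiable formula yields a netlist with a layout of congestion at most 32 on the $\sqrt n\times\sqrt n$ die. An unsatisfiable formula yields a netlist with $\mathrm{WL}(\mathcal H)\ge 2^{\log^{1-\varepsilon}n}\,n$.*

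Section 3.1 describes a base system that has no geometry, Section 3.2 states its properties, and Section 3.3 turns it into a netlist.

### 3.1 Base system

By the PCP theorem (Supplement A), we may start from a 3CNF formula with $m$ clauses, where $m$ is a power of two. The formula is either satisfiable or **far from satisfiable**, meaning that every assignment falsifies at least a fraction $\varepsilon_0$ of the clauses. Here $\varepsilon_0\in(0,1)$ is an absolute constant.

Add a new variable $x_0$, and view a clause as four literals $\ell_0=x_0,\ell_1,\ell_2,\ell_3$. An assignment *violates* the clause if it gives all four literals the same value. When $x_0=0$ this is the same as falsifying the original clause, and negating all variables changes nothing. Hence, in the far case, every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

**Slots and patterns.** A *slot* is an element $z=(i,b)$ of $\mathcal Z=\{0,1,2,3\}\times\{0,1\}$, read as "literal $\ell_i$ has value $b$". A *pattern* is a set $\{(0,b_0),\dots,(3,b_3)\}$ in which the $b_i$ are not all equal. There are 14 patterns, and each slot lies in 7 of them.

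**Secrets.** Let $h=\Theta(\log m)$ be an integer, fixed in Section B.2. We use 22 bit strings, called *secrets*, each visible to some of the slots:

- for each slot $z$, a string of $8h$ bits, visible to every slot except $z$;
- for each pattern $G$, a string of $h$ bits, visible to the slots of $G$.

There are $78h$ secret bits in total. Each slot sees $63h$ of them, and exactly $33h$ are seen by all four slots of a given pattern.

**Classes, items and atoms.** Choose a clause $A$, values $\Phi$ for all secrets, and a slot $Z$, uniformly and independently. Define:

- the **class** $C=(A,\Phi)$;
- the **item** $U=(A,Z,\text{the secrets visible to }Z)$;
- the **atom** $T=(X,B)$. If $Z=(i,b)$, then $X$ is the variable of $\ell_i$, and $B$ is the value of $X$ that makes $\ell_i=b$.

The base system consists of $r$ independent copies of this experiment, with $r$ even. Its classes, items and atoms are the $r$-tuples $\mathbf C,\mathbf U,\mathbf T$. A value of $(\mathbf C,\mathbf Z)$ is an *incidence*. It determines an item, which we say belongs to that class. We identify an atom with the set of items that have it.

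The item $\mathbf U$ is uniform on the set $\mathcal U$ of all items, and every item belongs to $d$ classes. We will use the numbers
$$
|\mathcal U|=(8m\,2^{63h})^r,\qquad d=2^{15hr},\qquad F=|\mathcal U|/2^r,\qquad f=(4\cdot 2^{30h})^r .
$$
Note that $|\mathcal U|$, $F$ and $f$ are powers of 4.

### 3.2 Theoretical analysis of the base system

A satisfying assignment gives two nested partitions of the items.

**Proposition 1.** *The items can be partitioned into $2^r$ **sheets** of size $F$ so that every atom lies in one sheet. If the formula is satisfiable, the sheets can be chosen to split further into **blocks** of size $f$, each of which meets exactly $2^{45hr}$ classes.*

*Proof.* Fix an assignment $s$. In each coordinate, define the *seed* of an item to be $B\oplus s(X)$. This is a uniform bit determined by the atom. A sheet consists of the items with a given vector of seeds.

Suppose that $s$ violates no clause. For a given clause and seed, the four slots with that seed then form a pattern. A block is specified by fixing, in each coordinate, the clause, the seed, and the $33h$ bits common to this pattern. An item of the block is determined by choosing a slot of the pattern and $30h$ more bits in each coordinate. A class meeting the block is determined by choosing $45h$ more bits in each coordinate. ∎

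Let $Q$ be the block of $\mathbf U$ and $R$ its sheet. Then $H(Q)=\log(|\mathcal U|/f)$ and $H(R)=r$. A class that meets a block has $4^r$ items in it, so $H(\mathbf Z\mid Q,\mathbf C)=2r$. In the far case, no pair of nested partitions comes close to all three values.

**Proposition 2.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose the formula is far from satisfiable. Let $Q$ be a function of $\mathbf U$, and let $R$ be both a function of $Q$ and a function of $\mathbf T$. If $e\ge0$ and*
$$
H(Q)\ge\log(|\mathcal U|/f)-e,\qquad H(\mathbf Z\mid Q,\mathbf C)\ge 2r-e,\qquad H(R)\ge r-e, \tag{1}
$$
*then $e\ge c_1r/\log m$.*

Intuitively, the first inequality forces $Q$ to reveal many secrets, while the second forces it to leave about four slots possible in each coordinate. The best way to do both is to leave a pattern. The third inequality forces $R$ to choose a value for each variable. Since the partitions are nested, these values must agree with the patterns.

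### 3.3 Augmenting the base system to a netlist

We now add nets that enforce (1). Let
$$
g=2^{\lfloor c_1r/(4\log m)\rfloor},\qquad t=\sqrt f,\qquad \alpha_1=g^{-2}2^{-45hr},\qquad \alpha_2=g^2\,4^{-r}.
$$
Then $\alpha_1\alpha_2=1/(fd)$, $\;2g\le t$, and $tg\le\sqrt{|\mathcal U|}$.

**Broad nets.** Mark the classes pairwise independently, each with probability $\alpha_1$. Independently of this, mark the incidences pairwise independently, each with probability $\alpha_2$. An incidence is *selected* if both it and its class are marked. This experiment has a uniform sample space $\Omega$ of size $m^{O(r)}$ (Supplement A).

For $\omega\in\Omega$, let $\sigma_\omega$ be the set of items of the selected incidences. A given item lies in $\sigma_\omega$ with probability at most $d\alpha_1\alpha_2=1/f$. Put
$$
\kappa=|\Omega|\,|\mathcal U|\sqrt F,\qquad M=\kappa tg .
$$
We create $M$ *broad nets* by taking $M/|\Omega|$ copies of each $\sigma_\omega$, and we discard those with fewer than two items. The number of copies is a multiple of $tg$.

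**Ties.** For every atom $\tau$ and every ordered pair of distinct items in $\tau$, we create $\lceil \kappa/(|\tau|\sqrt F)\rceil$ two-pin nets, called *ties*. Each item is the first end of at most $2\kappa/\sqrt F$ ties, and the second end of at most as many.

Broad nets and ties together are the *global nets*. An item lies in at most $M/f+4\kappa/\sqrt F\le\kappa$ of them.

**Meshes.** Each item is replaced by a mesh of cells $(x,y)$ with $0\le x,y<\kappa$. For $x<\kappa-1$, the cell $(x,y)$ drives a *local net* whose sinks are $(x+1,y)$ and, if it exists, $(x,y+1)$. The $\kappa$ cells of the last column are *ports*. Each global net receives a private port in each of its items. One of these ports is its driver and the others are its sinks.

A port used as a sink of a global net drives nothing. The resulting netlist $\mathcal H$ is therefore gate-level, and it has $n=|\mathcal U|\kappa^2$ cells.

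## 4 Consequences for prediction tasks

A method *estimates* a quantity within a factor $\gamma$ if its output lies between that quantity and $\gamma$ times it.

**Corollary 1.** *Consider any one of $\mathrm{WL}$, $\mathrm{Cong}$ and $\mathrm{Area}$ on gate-level netlists.*

*(a) For every $\varepsilon>0$, no polynomial-time algorithm estimates it within $2^{\log^{1-\varepsilon}n}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$.*

*(b) Under ETH, there is $c>0$ such that no polynomial-time algorithm estimates it within $n^{c/(\log\log n)^2}$.*

The reduction is deterministic, so randomized and non-uniform methods are excluded under the corresponding versions of these assumptions. The non-uniform version covers any trained network with polynomially many bits of parameters and polynomial evaluation time. This includes DE-HNN with its Laplacian encodings, persistence diagrams and virtual nodes. Per-net predictions are also covered: accurate predictions of all net lengths in a near-optimal layout could be summed to estimate $\mathrm{WL}$.

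**Graph representations.** Clique, star and line-graph models replace a netlist by a graph. Their loss cannot be repaired by a better conversion.

**Corollary 2.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, no polynomial-time map sends every gate-level netlist $\mathcal H$ to a weighted graph whose optimal wirelength is within a factor $2^{\log^{1-\varepsilon}n}$ of $\mathrm{WL}(\mathcal H)$.*

*Proof.* Compose the map with the $O(\log n)$-approximation for weighted graphs (Rotter and Vygen, 2013), and apply Corollary 1(a) with a smaller $\varepsilon$. ∎

**What remains possible.** For comparison, the Rotter–Vygen method gives the following upper bound. It shows that large nets are necessary for Theorem 1.

**Proposition 3.** *If every net has at most $\Delta$ pins, a randomized polynomial-time algorithm finds a layout of expected wirelength $O(\min\{\sqrt\Delta,n^{1/4}\}\log n)\cdot\mathrm{WL}(\mathcal H)$.*

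## 5 Conclusion

We showed that multi-pin nets raise the difficulty of estimating layout quality from polylogarithmic to almost polynomial. Any general accuracy guarantee for predicting optimal layouts must therefore use further structure of real designs, such as limits on fan-out. Our reduction takes quasi-polynomial time, so it does not give hardness under $\mathrm P\ne\mathrm{NP}$ alone. It also remains open whether the factor can be raised to a fixed power of $n$.

---

# Supplement

## A More Background

**The PCP theorem** (Arora and Safra, 1998; Arora et al., 1998). There are a constant $\varepsilon_0>0$ and a polynomial-time map on 3CNF formulas with the following properties. It preserves satisfiability. It sends each unsatisfiable formula to one in which every assignment falsifies at least a fraction $2\varepsilon_0$ of the clauses.

For an input of size $N$, we repeat the resulting clauses as evenly as possible until their number is a power of two $m$ with $N\le m\le N^{O(1)}$. This loses at most a factor 2 in the gap.

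**Entropy.** We write $H$ for entropy, $I$ for mutual information, and $H_2$ for the binary entropy function. The notation $Y_1 - Y_2 - Y_3$ means that $Y_1$ and $Y_3$ are independent given $Y_2$. Besides the chain rule and Pinsker's inequality, we use two facts (Csiszár and Körner, 2011).

- If $Y$ takes at most $n$ values and $\Pr[Y\ne Y']\le\eta$, then $H(Y\mid Y')\le 1+\eta\log n$ (Fano's inequality).
- For every distribution $\nu$, we have $I(R;X)\le\mathbb E\log\big(\Pr[R\mid X]/\nu(R)\big)$.

**Pairwise independence.** To obtain $k$ pairwise independent marks of probability $2^{-a}$, take a field of characteristic two with at least $\max\{k,2^a\}$ elements. Evaluate a uniformly random affine function at $k$ distinct points. Mark the points where the first $a$ bits of the value vanish.

## B Theoretical Analysis

### B.1 Preliminaries

In this subsection, $(C,Z)$, $U$ and $T$ refer to a single coordinate. Let $Q$ be a finite random variable with $Q - U - (C,Z)$. Define its *deficit* by
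$$
D(Q)=81-\frac{I(Q;C)-\log m}{h}-24\,H(Z\mid Q,C).
$$
Let $p=\Pr[Z=\cdot\mid Q,C]$, a random distribution on $\mathcal Z$. We call $p$ *$\theta$-good* if it is within $\theta$, in the maximum norm, of the uniform distribution on some pattern. Otherwise it is *$\theta$-bad*.

**Lemma 1.** *For every $\theta\in(0,1/2]$ there is a constant $K$, independent of $m$ and $h$, such that*
$$
\Pr[p\text{ is }\theta\text{-bad}]\le\theta^{-2}\big(D(Q)+K/h\big).
$$

*Proof.* Denote the secrets by $\xi_j$. Let $\xi_j$ have $\lambda_jh$ bits and be visible to the set $S_j$ of slots. Put $p_j=p(\mathcal Z\setminus S_j)$, and write $\xi_{-j}$ for the other secrets.

We first bound the information that $Q$ carries about each secret. Fix values of $Q$, $A$ and $\xi_{-j}$. A slot outside $S_j$ does not see $\xi_j$. So the joint probability of these values, of $Z\notin S_j$, and of $\xi_j=\xi$ does not depend on $\xi$. Summing over $\xi$ gives, at every outcome,
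$$
\Pr[Q,A,\xi_{-j}]\ \ge\ 2^{\lambda_jh}\,p_j\,\Pr[Q,A,\xi_{-j},\xi_j].
$$
Hence $H(\xi_j\mid Q,A,\xi_{-j})\ge\mathbb E\max\{0,\lambda_jh-\log(1/p_j)\}$. We also have $H(\Phi\mid Q,A)\ge\sum_jH(\xi_j\mid Q,A,\xi_{-j})$ and $I(Q;C)\le\log m+I(Q;\Phi\mid A)$. Together these give
$$
81-D(Q)\le\mathbb E\,\Psi_h(p),\qquad\text{where}\quad \Psi_h(p)=\sum_j\min\Big\{\lambda_j,\frac1h\log\frac1{p_j}\Big\}+24H(p).
$$
It therefore suffices to prove that every distribution $p$ on $\mathcal Z$ satisfies
$$
\Psi_h(p)\le 81+K/h-\theta^2\,\mathbf 1[p\text{ is }\theta\text{-bad}]. \tag{2}
$$

For a nonempty set $S\subseteq\mathcal Z$, let
$$
\Psi(S)=\sum_{j:\,S\subseteq S_j}\lambda_j+24\log|S|=8(8-|S|)+\#\{\text{patterns containing }S\}+24\log|S| .
$$
A pattern has $\Psi(S)=81$. Sets of size 1, 2 and 3 lie in at most 7, 4 and 2 patterns, respectively. So the sets that are not patterns obey the following bounds.

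| Size of $S$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Upper bound on $\Psi(S)$ | 63 | 76 | 80.1 | 80 | 79.8 | 78.1 | 75.4 | 72 |

Choose a constant $0<\delta\le\theta/16$ so small that $24(H_2(\mu)+3\mu)\le1$ for all $\mu\le8\delta$. Let $S=\{z:p(z)\ge\delta\}$, which is nonempty. Let $\mu=1-p(S)\le8\delta$, and let $p'$ be $p$ conditioned on $S$. Then
$$
H(p)\le H(p')+H_2(\mu)+3\mu .
$$
A secret with $S\not\subseteq S_j$ has $p_j\ge\delta$, so it contributes $O(1/h)$ to $\Psi_h(p)$. Implicit constants in the rest of this proof depend only on $\theta$.

*Case 1: some $z\notin S$ has $p(z)\ge2^{-h}$.* The secret of $8h$ bits hidden from $z$ contributes 8 to $\Psi(S)$, but at most 1 to $\Psi_h(p)$. Thus $\Psi_h(p)\le\Psi(S)-7+1+O(1/h)$, which gives (2).

*Case 2: there is no such $z$.* Now $\mu\le8\cdot2^{-h}$, so
$$
\Psi_h(p)\le\Psi(S)-24\big(\log|S|-H(p')\big)+O(1/h).
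$$
If $S$ is not a pattern, (2) follows from the table. If $S$ is a pattern and $p$ is good, (2) is immediate. If $S$ is a pattern and $p$ is bad, then $\|p-p'\|_\infty\le\mu\le\theta/2$, so $p'$ is at distance at least $\theta/2$ from the uniform distribution on $S$. Pinsker's inequality gives $\log|S|-H(p')\ge\theta^2/2$, and (2) follows again. ∎

**Lemma 2.** *There is an absolute constant $K_1\ge1$ with the following property. Suppose the formula is far from satisfiable. Let $Q$ be as above, and let $R$ be a function of $Q$ with $R - T - (C,Z)$. Then*
$$
I(R;T)\le1-\frac{\varepsilon_0}{32}+K_1\Big(D(Q)+\frac{K_1}{h}\Big)\log m .
$$

*Proof.* Put $\theta=\varepsilon_0/2000$ and $\beta=\Pr[p\text{ is }\theta\text{-bad}]$. Call a value of $(R,A)$ *typical* if, given this value, $p$ is bad with probability at most $\theta$. By Markov's inequality, $(R,A)$ is atypical with probability at most $\beta/\theta$.

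Let $\bar p=\Pr[Z=\cdot\mid R,A]$. We describe it in two ways.

- Since $(R,A)$ is a function of $(Q,C)$, we have $\bar p=\mathbb E[p\mid R,A]$. For typical $(R,A)$, the distribution $\bar p$ is therefore within $2\theta$ of a mixture of uniform distributions on patterns. In particular, each position $i\in\{0,1,2,3\}$ has probability within $4\theta$ of $1/4$.
- By the Markov property, $\bar p(z)$ is proportional to the likelihood of $R$ given the atom of $(A,z)$.

The bit $B$ is uniform and independent of $X$, so
$$
I(R;T)=I(R;X)+1-H(B\mid R,X). \tag{3}
$$

*The term $I(R;X)$.* Write $k(\rho\mid x)=\Pr[R=\rho\mid X=x]$. The probability of a position under $\bar p$ is proportional to $k(R\mid x)$, where $x$ is the variable in that position. For typical $(R,A)$ we thus have
$$
\frac{k(R\mid X)}{k(R\mid x_0)}\le\frac{1+16\theta}{1-16\theta}.
$$
Each variable that occurs has probability at least $1/(4m)$, so we always have $k(R\mid X)\le4m\Pr[R]$. Comparing with the distribution $\nu(\rho)=(1-\theta)k(\rho\mid x_0)+\theta\Pr[R=\rho]$ gives
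$$
I(R;X)\le60\theta+\frac\beta\theta\log\frac{4m}\theta . \tag{4}
$$

*The term $H(B\mid R,X)$.* For each value $\rho$ of $R$, define an assignment $s_\rho$ by letting $s_\rho(x)$ be a most likely value of $B$ given $R=\rho$ and $X=x$. Choose it arbitrarily if that event has probability zero. Since $H_2(y)\ge2\min\{y,1-y\}$,
$$
H(B\mid R,X)\ge2\Pr[B\ne s_R(X)].
$$
Condition on $Z$ being in position 0, an event of probability $1/4$. Then $A$ is uniform and independent of $T$, and hence independent of $R$. So $s_R$ violates $A$ with unconditional probability at least $\varepsilon_0/4$.

Suppose that $(R,A)$ is typical and that $s_R$ gives all four literals of $A$ the value $b$. Then $B\ne s_R(X)$ on the four slots $(i,1-b)$. Every pattern contains one of these slots, so together they have $\bar p$-probability at least $1/4-8\theta\ge1/8$. Therefore
$$
H(B\mid R,X)\ge\frac14\Big(\frac{\varepsilon_0}4-\frac\beta\theta\Big). \tag{5}
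$$

Combining (3)–(5) gives $I(R;T)\le1-\varepsilon_0/32+O(\beta\log m)$. Lemma 1 bounds $\beta$ and completes the proof. ∎

### B.2 Proof of Proposition 2

We fix $h=\lceil64K_1^2\varepsilon_0^{-1}\log m\rceil$. Lemma 2 then gives
$$
I(R;T)\le1-\varepsilon_0/64+K_1D(Q)\log m . \tag{6}
$$

Now let $Q$ and $R$ be as in Proposition 2. The coordinates $V_i=(C_i,Z_i)$ are independent. Put
$$
Q_i=(Q,V_1,\dots,V_{i-1}),\qquad R_i=(R,V_1,\dots,V_{i-1}).
$$
The variable $Q_i$ is a function of $U_i$ and of the coordinates other than $i$. Likewise, $R_i$ is a function of $T_i$ and of the coordinates other than $i$. Also, $R_i$ is a function of $Q_i$. Hence (6) applies to $(Q_i,R_i)$ in coordinate $i$.

The chain rule gives
$$
\sum_iI(R_i;T_i)=\sum_iI(R_i;V_i)=H(R),\qquad \sum_iI(Q_i;V_i)=H(Q),\qquad \sum_iI(Q_i;C_i)\ge I(Q;\mathbf C).
$$
A slot has 3 bits of entropy and is independent of the class, so
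$$
I(Q_i;V_i)=I(Q_i;C_i)+3-H(Z_i\mid Q_i,C_i),\qquad H(Q)=I(Q;\mathbf C)+3r-H(\mathbf Z\mid Q,\mathbf C).
$$
Note that $\log(|\mathcal U|/f)=r(\log m+33h+1)$. Combining these identities with (1), we obtain
$$
\sum_iH(Z_i\mid Q_i,C_i)\ge H(\mathbf Z\mid Q,\mathbf C)\ge2r-e,\qquad \sum_iI(Q_i;C_i)\ge r(\log m+33h)-2e .
$$
It follows that $\sum_iD(Q_i)\le2e/h+24e\le26e$. Summing (6) over the coordinates yields
$$
r-e\le r-\varepsilon_0r/64+26K_1e\log m .
$$
This proves the proposition with $c_1=\varepsilon_0/(64\cdot27K_1)$. ∎

### B.3 Proof of Theorem 1

**Theorem 1 (Detailed).** *There is an absolute constant $c_2>0$ with the following property. Given a 3CNF formula of sufficiently large size $N$ and an even integer $r\ge\log^2N$, one can construct in time $N^{O(r)}$ a gate-level netlist $\mathcal H$ whose number of cells $n=N^{\Theta(r)}$ is a perfect square, such that:*

1. *If the formula is satisfiable, then $\mathcal H$ has a layout of congestion at most 32 on the $\sqrt n\times\sqrt n$ die. In particular, $\mathrm{WL}(\mathcal H)\le64n$.*
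2. *If the formula is unsatisfiable, then $\mathrm{WL}(\mathcal H)\ge2^{c_2r/\log N}\,n$.*
3. *In both cases, $\mathcal H$ has a placement of total HPWL at most $8n$.*

We use the netlist of Section 3.3. Since $h=O(\log m)$, every set in its construction has size $m^{O(r)}$ and can be listed in time $m^{O(r)}$. Also $n\ge m^r$. It remains to prove the three claims.

**Proof of (1).** Divide the die into *tiles* of side $\kappa$, one for each mesh. Using Proposition 1, arrange the items so that each sheet is an aligned square of $\sqrt F\times\sqrt F$ tiles, and each block is an aligned square of $t\times t$ tiles. We first route the global nets on the grid of tiles.

A tie is routed horizontally from its first end, and then vertically to its second end. It stays inside its sheet. So each edge of the tile grid carries at most $\sqrt F\cdot2\kappa/\sqrt F=2\kappa$ ties.

The copies of each broad net $\sigma_\omega$ are distributed equally among the *offsets* $j\in\{0,\dots,tg-1\}$. Call a block *active* for $\omega$ if it meets a marked class. This has probability at most $2^{45hr}\alpha_1=g^{-2}$, and every item of $\sigma_\omega$ lies in an active block. A *band of height $a$* means a set of tile rows $\{ia,\dots,(i+1)a-1\}$. A copy with offset $j$ uses the following segments:

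- the full rows $y\equiv j\pmod{tg}$, and the full column $x=j$;
- for each active block, its column $x\equiv j\pmod t$, extended across the band of height $tg$ that contains the block;
- inside each active block, the rows $y\equiv j\pmod{t/g}$;
- for each item of $\sigma_\omega$, its column across the band of height $t/g$ that contains it.

The segments in the first entry form a connected set, and every segment in a later entry meets one from the preceding entry. So the route is connected and contains all items of $\sigma_\omega$.

Fix an edge of the tile grid, and choose $\omega$ and $j$ uniformly. The four entries use this edge with probabilities at most
$$
\frac1{tg},\qquad g\cdot\frac1{g^2}\cdot\frac1t,\qquad \frac1{g^2}\cdot\frac gt,\qquad \frac tg\cdot\frac1f ,
$$
each of which equals $1/(tg)$. At most three entries contain segments in the direction of the edge. Hence the edge carries at most $3M/(tg)=3\kappa$ broad nets, and at most $5\kappa$ global nets in total.

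We now pass to the grid of cells. Place each mesh in its tile in the natural way, so that the local nets use each grid edge at most once. Distribute the nets crossing a side of a tile over the $\kappa$ grid edges crossing that side, at most five per edge.

At most $20\kappa$ global nets visit a tile. Give each of them an index $i<\kappa$, using each index at most 20 times. Inside the tile, such a net uses:

- row $i$ and column $i$;
- the row or column through each of its crossing edges;
- the row of its port, if it has one there.

This connects its crossings and its port. A grid edge carries at most $20+5+5+1+1=32$ nets. ∎

**Proof of (3).** Sheets exist for every formula, so we can arrange them as squares and place the meshes as above. The local nets have total HPWL at most $2n$. There are at most $2\kappa|\mathcal U|/\sqrt F$ ties, each of HPWL at most $2\kappa\sqrt F$, so they contribute at most $4n$. The broad nets contribute at most $2M\sqrt n\le2n$. ∎

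**Proof of (2).** Take any layout. Let $W$ be its wirelength and put $w=\max\{1,W/n\}$.

*Step 1: meshes can be treated as points.* Let $W_u$ be the total length of the local nets of item $u$. Measure the length of a mesh row or column by summing the distances between its consecutive cells. The rows have total length at most $W_u$, and so do the first $\kappa-1$ columns. One of these columns has length at most $2W_u/\kappa$. Let the *center* $P_u$ be the position of a cell in that column. Every row meets the column, so
$$
\sum_{y}\ \max_x\ \mathrm{dist}\big((x,y),P_u\big)\le3W_u .
$$
This has two consequences. First, a uniformly random cell is at expected distance at most $3w\kappa$ from the center of its item. Second, we can extend the route of every global net from its ports to the corresponding centers, and the extended routes have total length at most $4W$.

*Step 2: two nested partitions.* Cut the plane into *small squares* of side $t\kappa$, nested inside *large squares* of side $g\sqrt F\,\kappa$. Shift both grids by a common uniformly random integer vector. Let $Q$ and $R$ be the small and large squares containing $P_{\mathbf U}$. Let $\tilde Q$ and $\tilde R$ be the squares containing a uniformly random cell of the mesh of $\mathbf U$.

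For a fixed shift, define three error probabilities.

- $\eta_1=\Pr[\tilde Q\ne Q]$.
- $\eta_2$ is the probability that $P_{\mathbf U}$ and $P_{\mathbf U'}$ lie in different large squares, where $\mathbf U'$ is a uniform item in the atom of $\mathbf U$.
- $\eta_3$ is the fraction of incidences that are *lonely*. An incidence lies in the small square containing the center of its item. It is lonely if that square contains at most $1/\alpha_2$ incidences of its class.

We bound their expectations over the shift. Two points at distance $a$ are separated by a grid of side $b$ with probability at most $a/b$. By Step 1,
$$
\mathbb E\eta_1\le3w/t\le3w/g .
$$
The number of ties on an ordered pair $(u,u')$ of distinct items is at least $\kappa|\mathcal U|/\sqrt F$ times $\Pr[(\mathbf U,\mathbf U')=(u,u')]$. Hence $\mathbb E\,\mathrm{dist}(P_{\mathbf U},P_{\mathbf U'})\le4w\kappa\sqrt F$, and
$$
\mathbb E\eta_2\le4w/g .
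$$

*Step 3: few incidences are lonely.* Let $J$ be the average, over $\omega$, of the number of small squares that contain a selected incidence. A connected route of length $a$ meets at most $1+a/(t\kappa)$ small squares in expectation. A discarded broad net accounts for at most one square. Using $|\mathcal U|/f\ge g$ and $w\ge1$, we get
$$
\mathbb EJ\le1+\frac{4W}{Mt\kappa}\le\frac{5w}{g}\cdot\frac{|\mathcal U|}f . \tag{7}
$$

For a lower bound on $J$, fix the shift. Call a small square *overfull* if it contains the centers of more than $2f$ items. A small square has only $f\kappa^2$ sites, so more than half of the cells of these items lie outside it. Hence overfull squares contain at most a fraction $2\eta_1$ of the items, and the same fraction of the incidences.

In a square that is not overfull, let $Y$ be the number of selected lonely incidences. The square has at most $2fd$ incidences, so $\mathbb E_\omega Y\le2$. Given that one incidence is selected, another incidence of the same class is selected with probability $\alpha_2$. An incidence of a different class is selected with probability $\alpha_1\alpha_2$. By the definition of loneliness,
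$$
\mathbb E_\omega Y^2\le\mathbb E_\omega Y\,(1+1+\mathbb E_\omega Y)\le4\,\mathbb E_\omega Y .
$$
The Cauchy–Schwarz inequality gives $\Pr_\omega[Y>0]\ge\mathbb E_\omega Y/4$. There are $d|\mathcal U|$ incidences, each selected with probability $1/(fd)$. Summing over the squares,
$$
J\ge\frac{\eta_3-2\eta_1}{4}\cdot\frac{|\mathcal U|}f .
$$
Together with (7), this gives $\mathbb E\eta_3\le26w/g$. We may therefore fix a shift for which
$$
\eta_1+\eta_2+\eta_3\le33w/g .
$$

*Step 4: the entropy inequalities.* Suppose, for a contradiction, that $33w/g\le1/\log n$. Let $R^*$ be a most frequent value of $R$ in the atom of $\mathbf U$, and let $Q^*=(Q,R^*)$. Then $Q^*$ is a function of $\mathbf U$, and $R^*$ is both a function of $Q^*$ and a function of $\mathbf T$. Moreover, $\Pr[R^*\ne R]\le\eta_2$ and $\Pr[R^*\ne\tilde R]\le\eta_1+\eta_2$.

Cells occupy distinct sites, so
$$
H(\tilde Q)\ge\log\frac{n}{f\kappa^2}=\log\frac{|\mathcal U|}f,\qquad H(\tilde R)\ge\log\frac{n}{g^2F\kappa^2}=r-2\log g .
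$$
By Fano's inequality,
$$
H(Q^*)\ge H(Q)\ge\log(|\mathcal U|/f)-2,\qquad H(R^*)\ge r-2\log g-2 .
$$

Given $(Q,\mathbf C)$, the incidence is uniform among those of class $\mathbf C$ in the square $Q$. Since $\log n\ge2r$,
$$
H(\mathbf Z\mid Q,\mathbf C)\ge(1-\eta_3)\log(1/\alpha_2)\ge2r-2\log g-1 .
$$
The small square determines the large one, so $H(R^*\mid Q)\le2$ by Fano's inequality. Replacing $Q$ by $Q^*$ therefore lowers the last conditional entropy by at most 2.

Thus $(Q^*,R^*)$ satisfies the inequalities (1) of Proposition 2 with $e=2\log g+3$. For large $N$ this is less than $c_1r/\log m$, which contradicts the proposition.

We conclude that $w>g/(33\log n)$. Since $r\ge\log^2N$, we have $\log g=\Omega(\sqrt r)$, while $\log\log n=O(\log r)$. For large $N$ it follows that $w\ge\sqrt g>1$. Hence $W\ge\sqrt g\,n\ge2^{c_2r/\log N}n$. ∎

The simplified statement follows by taking $r=\Theta(\log^aN)$ for a constant $a\ge2$. Then $\log n=\Theta(\log^{a+1}N)$, and the logarithm of the gap is $\Theta(\log^{a-1}N)$. It suffices to choose $a$ with $2/(a+1)<\varepsilon$.

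### B.4 Proof of Corollary 1

Write $\Gamma=2^{c_2r/\log N}$. In the satisfiable case,
$$
\mathrm{WL}\le64n,\qquad \mathrm{Cong}\le32,\qquad \mathrm{Area}\le n .
$$
A layout of congestion $b$ in a rectangle with $a$ points has wirelength at most $2ab$. So in the unsatisfiable case,
$$
\mathrm{WL}\ge\Gamma n,\qquad \mathrm{Cong}=\Omega(\Gamma),\qquad \mathrm{Area}=\Omega(\Gamma n).
$$
Each quantity thus has a gap of $\Omega(\Gamma)$. Part (a) follows from the choice of $r$ above.

For part (b), take $r=\Theta(\sqrt N)$. Then $\log\Gamma=\Theta(\log n/(\log\log n)^2)$. For a small enough $c$, an estimator would decide 3SAT on formulas of size $N$ in time $2^{O(\sqrt N\log N)}$. By the sparsification lemma, ETH rules out time $2^{o(N')}$ on formulas with $N'$ clauses (Impagliazzo et al., 2001), so this contradicts ETH. ∎

### B.5 Proof of Proposition 3

We follow Rotter and Vygen (2013), treating each net as a whole. Minimize $\sum_\sigma l_\sigma$ over metrics $\mathsf d$ on the cells, subject to:

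- $\mathsf d(v,v')\ge1$ for $v\ne v'$;
- $l_\sigma\ge\mathsf d(\mathsf v_\sigma,v)$ for $v\in\mathsf S_\sigma$;
- $\sum_{v'\in S}\mathsf d(v,v')\ge|S|^{3/2}/3$ for every set $S$ of cells and every $v\notin S$.

This linear program is solvable in polynomial time, since sorting distances finds a violated constraint. In any placement, the $i$-th nearest cell to $v$ is at distance at least $\sqrt i/2$. So the optimum is at most $\mathrm{WL}(\mathcal H)$. In a feasible solution, a ball $\mathcal B(v,a)$ with $a\ge1$ has at most $10a^2$ cells.

We use the following result of Mendel and Naor (2007). For each $a>0$, one can efficiently sample a partition into clusters of diameter at most $a$ such that, for $l\le a/8$, the ball $\mathcal B(v,l)$ lies in one cluster with probability at least
$$
\big(|\mathcal B(v,a/8)|/|\mathcal B(v,a)|\big)^{16l/a}.
$$
Sample such a partition for each power of two $a$ below the diameter, down to $1/2$, and use the trivial partition at the next scale up. Order the cells lexicographically by their clusters, from the largest scale to the smallest. Place them in this order along a Hilbert curve, on which $k$ consecutive sites have diameter $O(\sqrt k)$.

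If $a$ is the largest scale that splits $\sigma$, then its HPWL is $O(a)$. Its expected HPWL is therefore at most
$$
O(l_\sigma)+\sum_{a\ge8l_\sigma}O(l_\sigma)\log\frac{|\mathcal B(\mathsf v_\sigma,a)|}{|\mathcal B(\mathsf v_\sigma,a/8)|}=O(l_\sigma\log n).
$$

Finally, $k$ points in a square of side $a$ can be joined efficiently by a tree of length $O(a\sqrt k)$ (Few, 1955). This gives the factor $O(\sqrt\Delta\log n)$. It also gives the factor $O(n^{1/4}\log n)$ for nets with at most $\sqrt n$ pins. A net with $k>\sqrt n$ pins is routed with length $O(\sqrt{nk})=O(n^{1/4}k)$, and it needs length at least $k-1$ in every layout. ∎
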